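\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\Or}{\mathrm{Oracle}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Optimal rates in the oracle property for distributed inference on heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed estimator has the oracle property if its distance to the estimator based on the pooled data is negligible compared with the standard error. We determine how small this distance can be made for the Hill estimator. The $N$ observations are i.i.d.\ and heavy tailed, come from a second order class with a known exponent, and are divided equally among $m\to\infty$ machines. The oracle uses $km$ order statistics, with $k\to\infty$ and bounded asymptotic bias. In units of the standard error, the distance is of exact order $k^{-1/4}$ for the usual average of local estimators. Among all one-round algorithms in which each machine sends $B$ bits, with $C_0\log N\le B=o(k\eps)$, the minimax order is $(\eps/B)^{1/2}$. Here $\eps=o(k^{-1/2})$ is explicit, and describes how well one machine can predict the threshold of the oracle by extrapolation. With $O\{(1+k\eps)\log^2N\}$ bits, the oracle estimator can be reproduced to any fixed polynomial accuracy. Under a corresponding restriction on $B$, we obtain matching bounds for every fixed number of rounds. The lower bound also holds for the probability weighted moment estimator.
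\end{abstract}

\section{Introduction}

Data on large losses are often held by several institutions that cannot pool them. The standard remedy is a divide and conquer algorithm. Each of $m$ machines estimates a tail parameter from the $k$ largest of its $n$ observations, and the estimates are averaged. The benchmark is the oracle estimator $\widehat\theta^{\Or}$, which uses the $K=km$ largest of all $N=nm$ observations.

\cite{CLZa} show that the averaged Hill estimator can have the same limit distribution as the oracle estimator, and \cite{CLZb} treat its bias. \cite{DPS} prove the stronger statement
\begin{equation}\label{eq:oracle}
\sqrt{km}\,\big(\widehat\theta-\widehat\theta^{\Or}\big)=o_P(1)
\end{equation}
for the Hill and Weissman estimators. \cite{CLZ} use joint approximations of the local tail empirical and quantile processes to derive \eqref{eq:oracle} for many peak-over-threshold estimators, including the probability weighted moment (PWM) estimator.

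We call the left side of \eqref{eq:oracle} the \emph{oracle gap}. It measures how much a reported risk figure changes because the data were not pooled. The results above do not give its exact order, nor do they say how far another algorithm could reduce it. Lower bounds for estimation under communication constraints, such as those of \cite{DJWZ} and \cite{CW}, do not answer these questions either. They concern the distance to the true parameter, and so cannot distinguish between estimators that satisfy \eqref{eq:oracle}.

In this paper, we find the smallest possible order of the oracle gap for the Hill estimator. We consider heavy tails whose second order behavior is bounded by a known power $t^{-\beta}$. We let $k,m\to\infty$ in such a way that the oracle has bounded asymptotic bias. We first show that the gap of the averaged estimator, multiplied by $k^{1/4}$, has a nondegenerate normal limit. We then allow each machine to send an arbitrary message of $B$ bits. For $C_0\log N\le B=o(k\eps)$, the minimax order of the gap is
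\begin{equation}\label{eq:eps}
\sqrt{\frac{\eps}{B}},\qquad\text{where}\quad
\eps=\frac{\log(\kappa/k)}{\sqrt\kappa}+\frac1{\sqrt{km}},\qquad
\kappa=\big\lceil n^{2\beta/(2\beta+1)}\big\rceil .
\end{equation}
The upper and lower bounds match up to constant factors. Since $\eps=o(k^{-1/2})$, averaging is not optimal in this range.

The rate has a simple interpretation. The oracle estimator is sensitive to the observations near its threshold, and no machine knows where that threshold is. By extrapolating from about $\kappa\gg k$ of its own observations, a machine can locate the threshold up to a relative error $\eps$. It should spend its bits on describing its data in this window. For the rate optimal choice of $k$, this produces a transition at $m=n^{\beta}$. If $m\asymp n^a$ with $0<a<\beta$, the best gap with messages of logarithmic length is $n^{-\beta/(4\beta+2)}$, whatever the value of $a$. If $\beta\le a<2\beta$, messages of polylogarithmic length reproduce the oracle to any fixed polynomial accuracy.

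The closest lower bounds that we know of concern the selection of an order statistic from randomly ordered or randomly partitioned data; see \cite{MP}, \cite{GM} and \cite{CCM}. In particular, \cite{BLP} construct an input distribution for which two players who exchange $t$ messages of $B$ bits need $B^{2^{t+1}-2}\ge N/\mathrm{polylog}\,N$ to find the exact median. The square root recursion in our extension to several rounds is familiar from that literature. Our use of the chain rule is a version of the round elimination argument of \cite{MNSW}. Those works do not cover a diverging number of machines that sample from an unknown tail, and the quantity $\eps$ has no counterpart in them.

The main challenge in the lower bound is that the oracle threshold depends on the same data as the messages. Moreover, the $m$ messages together may carry a great deal of information about its neighborhood. We show that a typical single message carries only a bounded amount. To do so, we combine the chain rule with tail perturbations that one machine cannot detect, in the spirit of \cite{HW} and \cite{CK}. The remaining uncertainties are then added over the machines with an inequality of \cite{Kesten}.

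Section~\ref{sec:hill} introduces the model and gives the limit law of the gap under averaging. Section~\ref{sec:lower} states the lower bound, and Section~\ref{sec:upper} constructs an algorithm that attains it. Section~\ref{sec:app} gives applications, and Section~\ref{sec:disc} concludes. The technical proofs are in the Appendix.

Throughout, limits are taken as $N\to\infty$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. The letter $C$ denotes constants that depend neither on $N$, nor on the distribution, nor on the algorithm.

\section{Oracle Gap of the Distributed Hill Estimator}\label{sec:hill}

Let $X_1,\dots,X_N$ be i.i.d.\ with distribution function $F$, and let each machine hold $n$ of them. Write $\bar F=1-F$, $U=(1/\bar F)^{\leftarrow}$ and $V(s)=\log U(e^s)$. Fix $\beta>0$ and $0<\gamma_-<\gamma_+<\infty$. Let $\cF$ be the class of distributions for which $V$ is absolutely continuous, $|V(0+)|\le1$, and, for some $\gamma\in[\gamma_-,\gamma_+]$,
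\begin{equation}\label{eq:class}
|V'(s)/\gamma-1|\le\tfrac12e^{-\beta s}\qquad\text{for almost all }s>0 .
\end{equation}
Then $\gamma$ is the extreme value index. Condition \eqref{eq:class} is a uniform, von Mises type version of the second order condition with $\rho=-\beta$; compare \cite{BT}. We assume the following.
\begin{enumerate}
\item[(C1)] $m\to\infty$, $k\to\infty$ and $\sqrt{km}\,(k/n)^{\beta}=O(1)$.
\end{enumerate}

\begin{remark}\label{rem:C1}
The last part of (C1) is condition (A1) of \cite{CLZ} for the class $\cF$. Their conditions (A2) and (A3) are not needed here. With $\kappa$ and $\eps$ as in \eqref{eq:eps}, put $d=\kappa/k$. Condition (C1) gives $m=O(d^{2\beta+1})$. Hence $d\to\infty$, $\log N\asymp\log n$ and $\sqrt k\,\eps=d^{-1/2}\log d+m^{-1/2}\to0$.
\end{remark}

Put $Y=\log X$. Denote the order statistics on machine $j$ by $Y^{(j)}_{1,n}\le\dots\le Y^{(j)}_{n,n}$, and those of the oracle sample by $Y_{i,N}$. The logarithm of the oracle threshold is $Y_*=Y_{N-K,N}$. The local, distributed and oracle Hill estimators are
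$$
\widehat\gamma_H^{(j)}=\frac1k\sum_{i=1}^kY^{(j)}_{n-i+1,n}-Y^{(j)}_{n-k,n},\quad
\widehat\gamma_H^{D}=\frac1m\sum_{j=1}^m\widehat\gamma_H^{(j)},\quad
\widehat\gamma_H^{\Or}=\frac1K\sum_{i=1}^KY_{N-i+1,N}-Y_* .
$$

\begin{theorem}\label{thm:avg}
Suppose that $F\in\cF$ and that (C1) holds. Then
$$
k^{1/4}\sqrt{km}\,\big(\widehat\gamma_H^D-\widehat\gamma_H^{\Or}\big)\ \xrightarrow{d}\ \mathcal N\big(0,\gamma^2\sqrt{2/\pi}\big).
$$
\end{theorem}

The exponent $1/4$ is that of \cite{Bahadur} and \cite{Kiefer}. A term of the corresponding order appears in the upper bounds of \cite{VCC} for averaged regression quantiles. Theorem~\ref{thm:avg} serves as our benchmark.

\section{Lower Bound for Distributed Algorithms}\label{sec:lower}

Fix an integer $R\ge1$ and let $B=B(N)\ge1$. An \emph{$(R,B)$-algorithm} has $R$ rounds. In each round, all machines simultaneously publish a message of at most $B$ bits. The message may be any measurable function of the machine's subsample, of all messages from earlier rounds, and of a shared random element $\omega$ that is independent of the data. The output is any measurable function of $\omega$ and the messages. The algorithm may depend on $n,m,k,\beta$ and $\gamma_\pm$. Averaging local estimates, rounded to polynomial accuracy, corresponds to $R=1$ and $B=O(\log N)$.

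Define
$$
r_1=\frac{K\eps}{B},\qquad r_{t+1}=\frac{\sqrt{r_t}}{B},\qquad \lambda_t=\frac{r_t}m,\qquad \delta_R=\sqrt{\frac{r_R}K}.
$$
In particular, $\delta_1=\sqrt{\eps/B}$. We impose the following restriction.
\begin{enumerate}
\item[(C2)] $\lambda_R\to\infty$.
\end{enumerate}
For $R=1$, this says $B=o(k\eps)$. Corollary~\ref{cor:exact} below shows that it then cannot be relaxed by more than logarithmic factors.

The oracle PWM estimator is $\widehat\gamma^{\Or}_{PWM}=(P_N-4Q_N)/(P_N-2Q_N)$, where
$$
P_N=\frac1K\sum_{i=1}^K(X_{N-i+1,N}-X_{N-K,N}),\qquad
Q_N=\frac1K\sum_{i=1}^K\frac{i-1}K(X_{N-i+1,N}-X_{N-K,N}).
$$

\begin{theorem}\label{thm:lower}
Assume (C1) and (C2). Let $\widehat\theta^{\Or}$ be $Y_*$ or $\widehat\gamma_H^{\Or}$ or, if $\gamma_-<1/2$, $\widehat\gamma_{PWM}^{\Or}$. For every $\alpha>0$ there is $c>0$ such that
$$
\liminf_{N\to\infty}\ \inf_{\widehat\theta}\ \sup_{F\in\cF}\
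P_F\Big(\sqrt{km}\,\big|\widehat\theta-\widehat\theta^{\Or}\big|\ge c\,\delta_R\Big)\ge1-\alpha,
$$
where the infimum is over the outputs of all $(R,B)$-algorithms.
\end{theorem}

The proof uses the following distributions. Fix $\gamma_0\in(\gamma_-,\gamma_+)$, with $\gamma_0<1/2$ in the PWM case. Represent an observation $X\ge1$ by the point $nX^{-1/\gamma_0}\in(0,n]$. For $0\le\tau\le\tau_0:=\kappa^{-1/2}/2$, let $F_\tau$ be the law under which this point has distribution function $\Lambda_\tau/n$, where
$$
\Lambda_\tau(z)=\kappa(z/\kappa)^{1+\tau}\quad(z\le\kappa),\qquad \Lambda_\tau(z)=z\quad(\kappa\le z\le n).
$$
The slope $V'$ equals $\gamma_0$ below $\log(n/\kappa)$ and $\gamma=\gamma_0/(1+\tau)$ above it. Since $\kappa^{-1/2}\le(\kappa/n)^\beta$, we have $F_\tau\in\cF$ for large $N$. We draw $\tau$ uniformly from $[0,\tau_0]$ and then sample from $F_\tau$.

Let $\Pi_j$ be the point process of machine $j$, and let $\Pi(z)$ be the number of points of all machines in $(0,z]$. Define
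$$
a_t=\min\{a\in\lambda_t\mathbb N:\ \Pi(a)\ge K-4r_t\},\qquad W_t(a)=(a,a+6\lambda_t].
$$
With high probability, the window $W_t(a_t)$ contains the oracle threshold. The next result says that after $t$ rounds most machines have disclosed little about this window.

\begin{prop}\label{prop:window}
Assume (C1) and (C2), and let $t\le R$ and $\alpha\in(0,1)$. There is a constant $C_t$ such that, for large $N$ and every $(R,B)$-algorithm, there are a $\sigma$-field $\cG_t$ and a $\cG_t$-measurable set $A_t\subset\{1,\dots,m\}$ with the following properties.
\begin{enumerate}
\item[(i)] $\cG_t$ determines $\tau$, $\omega$, the messages of the first $t$ rounds, $a_t$, and the points of each machine in $(0,a_t]$. Given $\cG_t$, the subsamples are independent.
\item[(ii)] $P(j\notin A_t)\le\alpha$ for each $j$.
\item[(iii)] For $j\in A_t$, the law of $\Pi_j$ on $W_t(a_t)$ given $\cG_t$ has density at most $C_t$ with respect to the Poisson process of unit intensity.
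\end{enumerate}
\end{prop}

\begin{remark}
The tail of $F_\tau$ is exactly Pareto. Replacing $V'(s)$ by $\gamma(1+e^{-\beta s}/2)$ for $s>2\log N$ changes the law of the sample by at most $1/N$ in total variation. Theorem~\ref{thm:lower} therefore also holds over those members of $\cF$ that satisfy the usual second order condition with a nonvanishing auxiliary function.
\end{remark}

\section{An Optimal Distributed Algorithm}\label{sec:upper}

Let $S_j(y)$ be the number of observations on machine $j$ with $Y>y$. Take an integer $B\ge\log N$. In round $t$, put $h=r_t/K$ and $q=\sqrt{\lambda_t}$, and proceed as follows.
\begin{itemize}
\item Machine $j$ predicts $Y_*$. In the first round it uses the extrapolation
\begin{equation}\label{eq:pilot}
\widetilde c_j=Y^{(j)}_{n-\kappa,n}+\big(Y^{(j)}_{n-\kappa,n}-Y^{(j)}_{n-2\kappa,n}\big)\frac{\log d}{\log2}.
\end{equation}
In later rounds it uses $\widetilde c_j=\widehat Y_{t-1}$, defined below. With $c_j=h\lfloor\widetilde c_j/h\rfloor$, it forms the grid
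$$c_j\pm h\lfloor Bi/(B-i)\rfloor,\qquad i=0,\dots,B-1 .$$
\item Machine $j$ draws a new uniform variable $\xi_j$ on $(0,1)$. It sends $c_j$ and the rounded counts $\widetilde S_j(g)=q\lfloor S_j(g)/q+\xi_j\rfloor$ at its grid points $g$. It also sends $\widehat\gamma_H^{(j)}$ and $I_j=\int_{c_j}^\infty S_j(y)\,dy$, rounded to multiples of $1/N$.
\item Let $\widetilde\gamma$ be the average of the reported Hill estimates, truncated to $[\gamma_-,\gamma_+]$. Extend the values $\widetilde S_j(g)$ to a function $\widehat S_j(y)$ that is linear in $e^{-y/\widetilde\gamma}$ between grid points and constant beyond the two ends of the grid. Let $\widehat Y_t$ be a solution of $\sum_j\widehat S_j(y)=K$, or zero if there is none.
\end{itemize}
After the last round, the algorithm returns
$$
\widehat Y=\widehat Y_R,\qquad
\widehat\gamma=\frac1K\sum_{j=1}^m\Big\{I_j+\int_{\widehat Y}^{c_j}\widehat S_j(y)\,dy\Big\}.
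$$
We show in the Appendix that, with probability tending to one, all messages can be encoded in $C(B+\log N)$ bits. Running the algorithm with a small multiple of $B$, and aborting it if a message is too long, gives the following result.

\begin{theorem}\label{thm:upper}
Assume (C1). There is a constant $C_0$ such that, if $B\ge C_0\log N$ and (C2) holds, some $(R,B)$-algorithm satisfies, uniformly over $F\in\cF$,
$$
\sqrt{km}\,\big(|\widehat Y-Y_*|+|\widehat\gamma-\widehat\gamma_H^{\Or}|\big)=O_P(\delta_R).
$$
\end{theorem}

\section{Application}\label{sec:app}

In the first two subsections, $\widehat\theta^{\Or}$ is $Y_*$ or $\widehat\gamma_H^{\Or}$.

\subsection{Reproducing the oracle estimator in one round}

\begin{corollary}\label{cor:exact}
Assume (C1) and fix $p\ge1$. There is a $(1,B)$-algorithm with $B=O\{(1+k\eps)\log^2N\}$ such that
$$\inf_{F\in\cF}P_F\big(|\widehat\theta-\widehat\theta^{\Or}|\le N^{-p}\big)\to1 .$$
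If $1\le B=o(k\eps)$, this infimum tends to zero for every $(1,B)$-algorithm.
\end{corollary}

\begin{proof}
The second statement follows from Theorem~\ref{thm:lower}, because $\sqrt{r_1}/K\gg1/N$.

For the first, put $\eta=\min(1/2,\eps\log N)$. Machine $j$ sends its values of $Y$ in $[\widetilde c_j-\eta,\widetilde c_j+\eta]$, and the number and the mean of those above this interval. All values are rounded to accuracy $N^{-p}/2$. By Lemmas~\ref{lem:osc} and~\ref{lem:pilot} in the Appendix, with probability tending to one, all these intervals contain $Y_*$ and lie within $2\eta$ of $\log U(n/k)$. By Chernoff's bound, each of them then contains $O\{(1+k\eps)\log N\}$ observations of its machine. As $\max_i|Y_i|=O_P(\log N)$, each value costs $O(\log N)$ bits.

Replacing the observations above each interval by their mean, and deleting those below it, changes neither $Y_*$ nor $\widehat\gamma_H^{\Or}$. Rounding changes them by at most $N^{-p}$.
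\end{proof}

\subsection{The rate optimal number of order statistics}

\begin{corollary}\label{cor:opt}
Let $m\asymp n^a$ with $0<a<2\beta$, and let $km\asymp N^{2\beta/(2\beta+1)}$.
\begin{enumerate}
\item[(i)] If $a<\beta$ and $C_0\log N\le B=O(\log N)$, the minimax order of the oracle gap in one round is $n^{-\beta/(4\beta+2)}$. The gap of $\widehat\gamma_H^D$ is larger by a factor of order $m^{1/(8\beta+4)}$.
\item[(ii)] If $a\ge\beta$, one round of $O(\log^3N)$ bits reproduces $\widehat\theta^{\Or}$ up to $N^{-p}$, for any fixed $p$, with probability tending to one.
\end{enumerate}
\end{corollary}

\begin{proof}
Condition (C1) holds, and
$$
k\asymp n^{(2\beta-a)/(2\beta+1)},\qquad \eps\asymp n^{-\beta/(2\beta+1)}\log n,\qquad k\eps\asymp n^{(\beta-a)/(2\beta+1)}\log n .
$$
Now apply Theorems~\ref{thm:avg}--\ref{thm:upper} and Corollary~\ref{cor:exact}.
\end{proof}

\subsection{High quantile}

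Let $np_N=o(k)$ and $L_N=\log\{k/(np_N)\}$. The oracle version of the estimator of $U(1/p_N)$ due to \cite{Weissman} is $\widehat x^{\Or}=\exp(Y_*+L_N\widehat\gamma_H^{\Or})$.

\begin{corollary}
Under their respective conditions, the bounds in Theorems~\ref{thm:lower} and~\ref{thm:upper} also hold for $\widehat\theta^{\Or}=L_N^{-1}\log\widehat x^{\Or}$.
\end{corollary}

\begin{proof}
We have $\widehat\theta^{\Or}=\widehat\gamma_H^{\Or}+Y_*/L_N$ with $L_N\to\infty$, so the upper bound is immediate. The proof of the lower bound uses only the representation \eqref{eq:Phi} of the oracle estimator. Adding the representations of the two terms gives \eqref{eq:Phi} with $\phi_0=\gamma_0$.
\end{proof}

\section{Discussion}\label{sec:disc}

For the Hill estimator, the $o_P(1)$ term in the oracle property is of order $k^{-1/4}$ under averaging. Under (C1), (C2) and $B\ge C_0\log N$, one round can reduce it to $\sqrt{\eps/B}$ and no further. The oracle uses only about $k$ observations from each machine, yet the optimal algorithm looks at about $\kappa$ of them. This is how the second order parameter enters a problem that appears to be purely computational.

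Our results leave some cases open. For the PWM estimator we have proved only the lower bound. We have not treated the maximum likelihood estimator or the case $\gamma\le0$. The algorithm uses the value of $\beta$, and we do not know the cost of adapting to it.

\appendix
\section{Proofs}

All statements hold for large $N$, and all $O_P$ and $o_P$ terms are uniform over $\cF$. We write $s_k=\log(n/k)$ and $y_k=V(s_k)$. The atoms of an integer valued variable $\xi$ are the numbers $P(\xi=l)$. Those of a Poisson variable with mean $\mu$ are at most $\mu^{-1/2}$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] Restrict an i.i.d.\ sample to a set of probability $p\le1/2$. The resulting point process has density at most $4$ with respect to the Poisson process with the same intensity.
\item[(b)] If $l$ independent integer valued variables have atoms at most $\pi_0\le1/2$, then their sum has atoms at most $C\pi_0/\sqrt l$, where $C$ is universal.
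\item[(c)] Let $\Xi$ be a point process on $(z_0,z_1]$ whose Kullback--Leibler divergence $\KL(\Xi)$ from the unit Poisson process is finite. Let $M$ be a discrete variable with entropy $H(M)$. For $a\in\lambda\mathbb Z$ with $(a,a+6\lambda]\subset(z_0,z_1]$, consider the law of $\Xi$ on $(a,a+6\lambda]$ given $M$ and the points in $(z_0,a]$. Let $J(a)$ be its divergence from the unit Poisson process. Then
$$\sum_aEJ(a)\le6\{\KL(\Xi)+H(M)\}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a sample of size $n$, the density at a configuration of $l$ points is
$$
\frac{P\{\mathrm{Bin}(n,p)=l\}}{P\{\mathrm{Poi}(np)=l\}}
=\frac{P\{\mathrm{Poi}(n-np)=n-l\}}{P\{\mathrm{Poi}(n)=n\}}\le(n/2)^{-1/2}e\sqrt n<4 .
$$

(b) This is the concentration function inequality of \cite{Kesten}, applied to intervals of length $1/2$.

(c) Let $f(a)$ be the expected divergence of the law of $\Xi$ on $(z_0,a]$ given $M$. Then $f$ is nondecreasing and $0\le f\le\KL(\Xi)+H(M)$. The Poisson process has independent increments, so the chain rule gives $EJ(a)=f(a+6\lambda)-f(a)$. The sum splits into six telescoping sums.
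\end{proof}

Let $\Gamma(u)$ be the number of observations with $N\bar F(X)<u$, and put $u_*=N\bar F(X_{N-K,N})$.

\begin{lemma}\label{lem:osc}
We have $u_*=K+O_P(\sqrt K)$ and $Y_*=y_k+O_P(K^{-1/2})$. For any sequence $1\le x\le K/2$,
$$\sup_{|u-u_*|\le x}|\Gamma(u)-K-(u-u_*)|=O_P(\sqrt x).$$
\end{lemma}

\begin{proof}
The variable $u_*/N$ has the Beta$(K+1,N-K)$ distribution, and $V'$ is bounded. This gives the first two claims.

Given $u_*$, the other values $N\bar F(X_i)$ form uniform samples of size $K$ on $(0,u_*)$ and of size $N-K-1$ on $(u_*,N)$. Both intensities are $1+O_P(K^{-1/2})$, which contributes $O_P(x/\sqrt K)=O_P(\sqrt x)$. If $G$ is a uniform empirical distribution function, then $\{G(v)-v\}/(1-v)$ is a martingale. By Doob's inequality, the centered counts on each side of $u_*$ contribute $O_P(\sqrt x)$.
\end{proof}

Write each observation as $Y=V(E)$, with $E$ standard exponential. Define
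$$
\zeta_j=\sqrt\kappa\max_{i=1,2}\big|E^{(j)}_{n-i\kappa,n}-\log\{n/(i\kappa)\}\big|,\qquad G_j=\{\zeta_j\le(\log N)^{3/4}\}.
$$

\begin{lemma}\label{lem:pilot}
We have $P(\bigcap_jG_j)\to1$ and $E(\zeta_j^4;G_j)\le C$. On $G_j$, the prediction \eqref{eq:pilot} satisfies
$$|\widetilde c_j-y_k|\le C(1+\zeta_j)\kappa^{-1/2}\log d .$$
\end{lemma}

\begin{proof}
Chernoff's bound for binomial variables gives $P(\zeta_j>x)\le Ce^{-x^2/C}$ for $x\le\sqrt\kappa$. This proves the first two claims. For $s\ge\log\{n/(4\kappa)\}$, condition \eqref{eq:class} gives $V'(s)=\gamma+O(\kappa^{-1/2})$. Hence, on $G_j$,
\begin{align*}
Y^{(j)}_{n-\kappa,n}-Y^{(j)}_{n-2\kappa,n}&=\gamma\log2+O\{(1+\zeta_j)\kappa^{-1/2}\},\\
y_k-Y^{(j)}_{n-\kappa,n}&=\gamma\log d+O\{(\log d+\zeta_j)\kappa^{-1/2}\}.
\end{align*}
Substituting these into \eqref{eq:pilot} proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

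Let $n_j(s)$ be the number of exponential variables on machine $j$ that exceed $s$. The processes $\mathcal M_j(s)=n-n_j(s)-\int_0^sn_j(v)\,dv$ are martingales without common jumps. Both $\sigma_j=E^{(j)}_{n-k,n}$ and $\sigma=E_{N-K,N}$ are stopping times, so $\chi_j(s)=1\{s>\sigma_j\}-1\{s>\sigma\}$ is predictable. We have $k\widehat\gamma_H^{(j)}=\int_{\sigma_j}^\infty n_jV'\,ds$ and $K\widehat\gamma_H^{\Or}=\sum_j\int_\sigma^\infty n_jV'\,ds$. Therefore
$$
K(\widehat\gamma_H^D-\widehat\gamma_H^{\Or})=\gamma\sum_j\int\chi_jn_j\,ds+\sum_j\int\chi_jn_j(V'-\gamma)\,ds=:\gamma T_1+T_2 .
$$

Put $K_j=n_j(\sigma)$. Then $\int\chi_j\,d(n-n_j)=k-K_j$, and these numbers sum to zero. Thus $T_1=-\sum_j\int\chi_j\,d\mathcal M_j$. This is the terminal value of a martingale with jumps bounded by one and quadratic variation $\sum_j|K_j-k|$.

The differences $K_j-n_j(s_k)$ all have the same sign. Hence
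$$\sum_j|K_j-n_j(s_k)|=\Big|K-\sum_jn_j(s_k)\Big|=O_P(\sqrt K)=o_P(m\sqrt k).$$
The $n_j(s_k)$ are i.i.d.\ $\mathrm{Bin}(n,k/n)$, so $(m\sqrt k)^{-1}\sum_j|K_j-k|\to\sqrt{2/\pi}$ in probability. Martingales started at zero, whose jumps tend uniformly to zero and whose quadratic variations converge in probability to a constant, are asymptotically centered normal with that variance \citep[Section VIII.3]{JS}. It follows that $(m\sqrt k)^{-1/2}T_1\xrightarrow{d}\mathcal N(0,\sqrt{2/\pi})$.

The variable $K_1$ is hypergeometric with mean $k$ and variance at most $k$. The beta variables $e^{-\sigma}$ and $e^{-\sigma_1}$ have moments of order $2\beta$ that are $O\{(k/n)^{2\beta}\}$. By \eqref{eq:class}, the compensation formula and the Cauchy--Schwarz inequality,
\begin{align*}
E|T_2|&\le Cm\,E\int|\chi_1|e^{-\beta s}\,d(n-n_1)
\le Cm\,E\big\{|K_1-k|(e^{-\beta\sigma}+e^{-\beta\sigma_1})\big\}\\
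&\le Cm\sqrt k\,(k/n)^\beta=O(\sqrt m).
\end{align*}
This is $o\{(m\sqrt k)^{1/2}\}$. Since $K(m\sqrt k)^{-1/2}=k^{1/4}\sqrt{km}$, the theorem follows. \qed

\subsection{Proof of Proposition~\ref{prop:window}}

\emph{Step 1: the windows.} Let $Z$ be the $(K+1)$th smallest point. Since $\tau_0\log d\to0$, both $\Lambda_\tau(z)/z$ and $\Lambda'_\tau(z)$ tend to one, uniformly in $\tau$ and $z\in[k/2,2k]$. Also $\lambda_1=o(k)$, $\lambda_{t+1}=o(\lambda_t)$ for $t<R$, and $\lambda_R\to\infty$. Lemma~\ref{lem:osc}, with $u=m\Lambda_\tau(z)$, shows that $Z/k\to1$ in probability. It also gives $\Pi(z)=K+m(z-Z)+o_P(r_t)$, uniformly for $|z-Z|\le5\lambda_t$. Hence the event
$$
\Omega=\{|Z/k-1|\le1/4\}\cap\{2\lambda_t\le Z-a_t\le5\lambda_t\text{ for all }t\le R\}
$$
has probability tending to one. It does not depend on the algorithm. On $\Omega$ we have $W_1(a_1)\subset[k/2,2k]$ and
\begin{equation}\label{eq:Omega}
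K-4r_t\le\Pi(a_t)\le K\quad(t\le R),\qquad a_{t+1}\ge a_t+\lambda_t,\quad W_{t+1}(a_{t+1})\subset W_t(a_t)\quad(t<R).
\end{equation}

\emph{Step 2: a reduction.} An \emph{announcement} of a machine is a measurable function of its subsample, of $(\tau,\omega)$ and of earlier announcements. Call a $\sigma$-field \emph{rectangular} if it is generated by $(\tau,\omega)$ and finitely many announcements. Conditioning a product measure on a function of one coordinate affects only that coordinate. So the subsamples are independent given a rectangular $\sigma$-field, and an announcement of one machine does not change the conditional laws of the others. Messages are announcements. The points in $(0,a_t]$ can also be disclosed by announcements, one cell of $\lambda_t\mathbb N$ at a time.

It suffices to find a rectangular $\cG'_t$ that satisfies (i) and a constant $C'$ such that
\begin{equation}\label{eq:tight}
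P(J_{t,j}>C')\le\alpha/2\qquad\text{for every }j.
\end{equation}
Here $J_{t,j}$ is the divergence from the unit Poisson process of the law of $\Pi_j$ on $W_t(a_t)$ given $\cG'_t$.

To see this, let $f_j$ be the density of that law, evaluated at the data. On $\{J_{t,j}\le C'\}$ we have $E(\log^+f_j\mid\cG_t')\le C'+1$. With $x=2(C'+1)/\alpha$, this gives $P(f_j>e^x\mid\cG_t')\le\alpha/2$. Let $A_t=\{j:J_{t,j}\le C',\ f_j\le e^x\}$, and obtain $\cG_t$ by letting each machine announce whether it belongs to $A_t$. Then (i)--(iii) hold with $C_t=2e^x$.

\emph{Step 3: the first round.} Let $z_1,\dots,z_\nu$ be the points of machine $j$ in $(0,\kappa]$. The log likelihood ratio of its subsample under $F_\tau$ against $F_0$ is $\nu\log(1+\tau)-\tau\sum_i\log(\kappa/z_i)$. For all $\tau\le\tau_0$, its absolute value is at most
$$
\Theta_j=\kappa^{-1/2}\Big|\nu-\sum_i\log(\kappa/z_i)\Big|+\nu/\kappa .
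$$
Under $F_\tau$ we have $E\nu=\kappa$, and the $\log(\kappa/z_i)$ are exponential with mean $1/(1+\tau)$. Thus $E\Theta_j\le3$. Put $x_0=24/\alpha$ and $\iota_j=1\{\Theta_j\le x_0\}$, so that $P(\iota_j=0)\le\alpha/8$. Let $\cG_1'$ be generated by $\tau$, $\omega$, the first messages, the $\iota_j$, and the disclosure of the points in $(0,a_1]$.

Consider the points $a\in\lambda_1\mathbb N$ with $W_1(a)\subset[k/2,2k]$. Under $F_\tau$, take the law of $\Pi_j$ on $W_1(a)$ given $\omega$, $\iota_j$, the first message of machine $j$ and its points in $(0,a]$. Let $J^\tau_j(a)$ be the divergence of this law from the unit Poisson process. By Step 2, $J_{1,j}=J_j^\tau(a_1)$ on $\Omega$. When $\iota_j=1$, this conditional law is at most $e^{2x_0}$ times the one under $F_0$. Therefore
\begin{equation}\label{eq:change}
J_j^\tau(a)\le2x_0+e^{2x_0}\{J_j^0(a)+1\}\qquad\text{when }\iota_j=1 .
\end{equation}
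Parts (a) and (c) of Lemma~\ref{lem:tools}, applied on $(0,2k]$ for fixed $\omega$, give
\begin{equation}\label{eq:sumJ}
\sum_aE_{F_0}J_j^0(a)\le CB .
\end{equation}

Let $\Pi_{-j}(a)$ be the number of points of the other machines in $(0,a]$. Given $\tau$, it is binomial with $N-n$ trials and success probability $p(\tau)=\Lambda_\tau(a)/n\asymp k/n$. So its atoms are at most $C/\sqrt K$. Moreover, $|p'(\tau)|=p(\tau)\log(\kappa/a)\asymp(k/n)\log d$, and $\int_0^1P\{\mathrm{Bin}(N-n,p)=l\}\,dp=(N-n+1)^{-1}$ for $0\le l\le N-n$. After averaging over $\tau$, the atoms are therefore also at most $C/(\tau_0K\log d)$. Taking the smaller of the two bounds,
\begin{equation}\label{eq:spread}
\max_lP\{\Pi_{-j}(a)=l\}\le C/(K\eps).
\end{equation}

On $\{\iota_j=1\}$, we may replace the subsample of machine $j$ by an independent sample from $F_0$ at the cost of a factor $e^{x_0}$. After this replacement, $\Pi_{-j}(a)$ is independent of $\omega$ and of that subsample, which together determine $J^0_j(a)$. By \eqref{eq:Omega}, \eqref{eq:sumJ} and \eqref{eq:spread},
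\begin{align*}
E\{J_j^0(a_1)\iota_j;\Omega\}&\le\sum_aE\{J_j^0(a)\iota_j;\ K-4r_1\le\Pi(a)\le K\}\\
&\le Ce^{x_0}B\,\frac{4r_1+1}{K\eps}\le Ce^{x_0}.
\end{align*}
Markov's inequality and \eqref{eq:change} now give \eqref{eq:tight} for $t=1$.

\emph{Step 4: later rounds.} Let $t<R$, and take $\cG_t$ and $A_t$ for the level $\alpha/24$. The event $\Omega_j=\{j\in A_t,\ |A_t|\ge m/2\}$ belongs to $\cG_t$ and has probability at least $1-\alpha/8$. Obtain $\cG'_{t+1}$ by adding the messages of round $t+1$ and disclosing the points in $(0,a_{t+1}]$.

Condition on $\cG_t$ and suppose that $\Omega_j$ occurs. Consider the points $a\in\lambda_{t+1}\mathbb N$ with $a\ge a_t+\lambda_t$ and $W_{t+1}(a)\subset W_t(a_t)$. Let $J_j(a)$ be the divergence of the law of $\Pi_j$ on $W_{t+1}(a)$, given in addition the new message of machine $j$ and its points in $(0,a]$. By (iii) and Lemma~\ref{lem:tools}(c),
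$$\sum_aE\{J_j(a)\mid\cG_t\}\le6(\log C_t+2B).$$
For $i\in A_t$, the number of points of machine $i$ in $(a_t,a]$ has atoms at most $C_t\lambda_t^{-1/2}\le1/2$. By Lemma~\ref{lem:tools}(b), $\Pi(a)$ has atoms at most $CC_t/\sqrt{r_t}$, even given the subsample of machine $j$. On $\Omega$ we have $J_{t+1,j}=J_j(a_{t+1})$. Using \eqref{eq:Omega} as in Step 3, we obtain
$$
E(J_{t+1,j};\Omega\cap\Omega_j)\le CC_t(\log C_t+2B)\frac{4r_{t+1}+1}{\sqrt{r_t}} .
$$
The right side is bounded because $r_{t+1}=\sqrt{r_t}/B\ge1$. This gives \eqref{eq:tight} for $t+1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the bound when $\tau$ is drawn at random as above. Write $r=r_R$, $a=a_R$ and $u_a=m\Lambda_\tau(a)$. Take $\cG_R$ and $A_R$ from Proposition~\ref{prop:window} at level $\alpha/4$, so that $P(|A_R|<m/2)\le\alpha/2$. Define
$$
\Gamma^\circ(u)=\Gamma(u\wedge u_a)+(u-u_a)_+,\qquad u_b=u_a+K-\Gamma(u_a).
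$$
Both are $\cG_R$-measurable, and neither depends on the algorithm. With probability tending to one, $u_*\in[u_a,u_a+6r]$. Lemma~\ref{lem:osc} gives
\begin{equation}\label{eq:pred}
\sup_{u\le u_*}|\Gamma^\circ(u)-\Gamma(u)|=O_P(\sqrt r),\qquad u_b-u_*=O_P(\sqrt r).
\end{equation}
A second application of that lemma, with $x=r^{3/4}$, yields
$$u_*=u_b+K-\Gamma(u_b)+o_P(\sqrt r).$$

Define $b$ by $m\Lambda_\tau(b)=u_b$. The $\cG_R$-measurable event $\{a+\lambda_R\le b\le a+6\lambda_R\}$ has probability tending to one. If it occurs and $|A_R|\ge m/2$, then Proposition~\ref{prop:window} and Lemma~\ref{lem:tools}(b) show that the conditional atoms of $\Gamma(u_b)$ are at most $CC_R/\sqrt r$. Hence every $\cG_R$-measurable variable $\widehat u$ satisfies
\begin{equation}\label{eq:anti}
P(|\widehat u-u_*|\le c'\sqrt r)\le\alpha/2+CC_Rc'+o(1)\qquad\text{for each }c'>0,
\end{equation}
where the $o(1)$ term depends neither on $\widehat u$ nor on the algorithm.

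We claim that, for each of the three estimators, there are a $\cG_R$-measurable function $\Phi$, not depending on the algorithm, and a constant $\phi_0\ne0$ such that
\begin{equation}\label{eq:Phi}
\widehat\theta^{\Or}=\Phi(u_*)+o_P(\sqrt r/K),\qquad\sup_{u_a<u<u_a+6r}|K\Phi'(u)-\phi_0|=o_P(1).
\end{equation}
Put $x(u)=U(N/u)$. This function is determined by $\tau$, and $x'(u)=-\gamma x(u)/u$ for $u<m\kappa$. On $[u_a,u_a+6r]$, both $u/K$ and $\Gamma^\circ(u)/K$ tend to one in probability, uniformly.

For $Y_*$, take $\Phi=\log x$ and $\phi_0=-\gamma_0$.

For the Hill estimator, $\widehat\gamma_H^{\Or}=(\gamma/K)\int_0^{u_*}\Gamma(v)\,dv/v$ when $u_*<m\kappa$. Take $\Phi(u)=(\gamma/K)\int_0^u\Gamma^\circ(v)\,dv/v$ and $\phi_0=\gamma_0$. By \eqref{eq:pred}, the error is $O_P(r^{3/2}/K^2)$. This is $o_P(\sqrt r/K)$ because $r=o(K)$.

For the PWM estimator,
$$
P_N=\frac1K\int_0^{u_*}\Gamma\,|x'|\,dv,\qquad Q_N=\frac1{2K^2}\int_0^{u_*}\Gamma(\Gamma-1)\,|x'|\,dv .
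$$
Define $P(u)$ and $Q(u)$ by replacing $(\Gamma,u_*)$ with $(\Gamma^\circ,u)$ and dividing by $\gamma x(K)$. As before, $P(u_*)$ and $Q(u_*)$ differ from $P_N/\{\gamma x(K)\}$ and $Q_N/\{\gamma x(K)\}$ by $O_P(r^{3/2}/K^2)$. The exceedances are Pareto with index $\gamma\to\gamma_0<1/2$, so the law of large numbers applies. Uniformly on $(u_a,u_a+6r)$ and in probability,
$$
P\to\frac1{1-\gamma_0},\qquad Q\to\frac1{2(2-\gamma_0)},\qquad KP'\to1,\qquad KQ'\to\frac12 .
$$
Thus \eqref{eq:Phi} holds with $\Phi=(P-4Q)/(P-2Q)$ and $\phi_0=-(1-\gamma_0)(2-\gamma_0)$.

The output $\widehat\theta$ is $\cG_R$-measurable. Let $\widehat u$ minimize $|\Phi(u)-\widehat\theta|$ over $[u_a,u_a+6r]$. By \eqref{eq:Phi}, with probability tending to one,
$$|\widehat u-u_*|\le4K|\widehat\theta-\widehat\theta^{\Or}|/|\phi_0|+o_P(\sqrt r).$$
Choose $c'$ with $CC_Rc'\le\alpha/2$ in \eqref{eq:anti}, and take $c=c'|\phi_0|/8$. Since $\sqrt r/K=\delta_R/\sqrt{km}$, the theorem follows. \qed

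\subsection{Proof of Theorem~\ref{thm:upper}}

Changing $B$ by a constant factor changes each $r_t$ by a constant factor. It is therefore enough to analyze the algorithm of Section~\ref{sec:upper} for an integer $B\ge\log N$, and to bound the message lengths by $C(B+\log N)$. By (C2), $B\le k\eps$. Hence $B\eps\le k\eps^2\to0$ by Remark~\ref{rem:C1}.

Fix a round $t$, and write $r=r_t$, $\lambda=\lambda_t=kh$ and $w=Bh$. Then $w=\eps$ if $t=1$, and $w=\sqrt{r_{t-1}}/K\le K^{-1/2}$ if $t>1$. We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\widehat Y_t-Y_*=O_P(\sqrt{r_t}/K).
\end{equation}

The grid of machine $j$ is a subset of $h\mathbb Z$ and spans $c_j\pm(B-1)w$. Write the widths of its cells as $\ell_ih$, with integers $\ell_i\ge1$. For the $i$th cell on either side of $c_j$, counted from $i=0$, we have $\ell_i\le3B^2/(B-i)^2$. It follows that
\begin{equation}\label{eq:grid}
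\sum_i\log\ell_i\le CB,\qquad \ell_i\le12(1+|y-c_j|/w)^2\quad\text{for $y$ in cell }i .
\end{equation}
With probability tending to one, all grids lie within $2B\eps$ of $y_k$. This follows from Lemma~\ref{lem:pilot} if $t=1$, and from the induction hypothesis and Lemma~\ref{lem:osc} if $t>1$.

Put $u(y)=N\bar F(e^y)$. By \eqref{eq:class} and (C1), for almost all $y$ with $|y-y_k|\le1$,
\begin{equation}\label{eq:dens}
-u'(y)=(K/\gamma)\,e^{-(y-y_k)/\gamma}\{1+O(K^{-1/2})\}.
\end{equation}

\emph{Step 1: message length.} The machine sends an integer $v\in[0,N]$ and its first rounded count. For each cell $[g,g+\ell_ih)$, it then sends the integer
$$e_i=\{\widetilde S_j(g)-\widetilde S_j(g+\ell_ih)\}/q-\lfloor v\ell_ih/q\rfloor$$
in a prefix code of length $O\{1+\log(1+|e_i|)\}$. It chooses $v$ to minimize the total length, so we may bound that length by taking $v=\lfloor k/\gamma\rfloor$.

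Consider a deterministic grid within $2B\eps$ of $y_k$. Let $\nu_i$ be the count of machine $j$ in cell $i$, with mean $\mu_i\asymp\lambda\ell_i$. By \eqref{eq:dens},
$$|\mu_i-v\ell_ih|\le C\lambda\ell_i(B\eps+K^{-1/2}+k^{-1})\le Cq\ell_i,$$
because $\lambda\le k$ and $\sqrt\lambda\,B\eps\le(k\eps^3B)^{1/2}\le k\eps^2$. Hence
$$\log(1+|e_i|)\le\log(C\ell_i)+|\nu_i-\mu_i|/\sqrt{\mu_i}.$$
A Poisson variable $\nu$ with mean $\mu\ge1$ satisfies $E\exp(|\nu-\mu|/\sqrt\mu)\le2e$. There are fewer than $2B$ cells, so Lemma~\ref{lem:tools}(a) gives
$$P\Big(\sum_i|\nu_i-\mu_i|/\sqrt{\mu_i}>4B+3\log N\Big)\le4N^{-3}.$$
Take a union bound over the $m$ machines and the at most $3K$ possible centers, and use \eqref{eq:grid}. With probability tending to one, the $e_i$ of every machine take at most $C(B+\log N)$ bits. The other transmitted numbers take $O(\log N)$ bits, because $\max_i|Y_i|=O_P(\log N)$.

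\emph{Step 2: interpolation.} Define $\bar S_j$ like $\widehat S_j$, but with interpolation linear in $u(y)$. Let $\Delta_j(y)\ge0$ be the decrease of $\widetilde S_j$ over the cell containing $y$. We omit the index $j$ to denote sums over machines. In particular, $S(y)=\Gamma\{u(y)\}$.

By \eqref{eq:class} and the lack of memory of the exponential law, $\widehat\gamma_H^{(j)}=\gamma\bar E_j\{1+O(e^{-\beta\sigma_j})\}$. Here $\bar E_j$ is a mean of $k$ independent standard exponential variables, and is independent of $\sigma_j=E^{(j)}_{n-k,n}$. By (C1), $\widetilde\gamma-\gamma=O_P(K^{-1/2})$. By \eqref{eq:dens}, the weights in the two interpolations therefore differ by $O_P(K^{-1/2})$. Uniformly in $j$ and $y$,
\begin{equation}\label{eq:weights}
|\widehat S_j(y)-\bar S_j(y)|\le O_P(K^{-1/2})\,\Delta_j(y).
\end{equation}

We show in Steps 3 and 4 that
\begin{equation}\label{eq:key}
\sup_{|y-Y_*|\le h}|\bar S(y)-K-\{u(y)-u_*\}|=O_P(\sqrt r),\qquad\sup_{|y-Y_*|\le h}\Delta(y)=O_P(r).
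\end{equation}
By \eqref{eq:weights} and $r\le K$, the first bound then also holds for $\widehat S$. The function $\widehat S$ is continuous and nonincreasing, $|u'|\asymp K$, and $Kh=r\gg\sqrt r$. So a root of $\widehat S=K$ exists with probability tending to one, and \eqref{eq:ind} follows.

\emph{Step 3: proof of \eqref{eq:key} for $t=1$.} Condition on the two order statistics in \eqref{eq:pilot}, and write $E_j$ for the conditional expectation. On $G_j$, the grid lies above $Y^{(j)}_{n-\kappa,n}$. The $\kappa$ observations above that point are conditionally i.i.d.\ and uniform in the coordinate $u$. Their intensity is $1+o(1)$ times the unconditional one. The rounding errors are centered and bounded by $q$. Hence, on $G_j$ and for $y$ in the span of the grid, \eqref{eq:grid} gives
\begin{equation}\label{eq:mom}
\begin{gathered}
E_j\{\bar S_j(y)-S_j(y)\}=0,\\
E_j\big[\{\bar S_j(y)-S_j(y)\}^2+\Delta_j(y)\big]\le C\lambda(1+|y-c_j|/\eps)^2 .
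\end{gathered}
\end{equation}
Since $P(\bigcap_jG_j)\to1$, we may set $\bar S_j-S_j$ and $\Delta_j$ to zero outside $G_j$.

Fix a large $L$, and let $C_L$ denote constants that may depend on $L$. On $G_j$, the grid covers all $y$ with $|y-y_k|\le(L+2)\eps$, because $B\ge\log N$. For such $y$ and any set $\mathcal H$ of machines, independence, \eqref{eq:mom} and Lemma~\ref{lem:pilot} give
\begin{equation}\label{eq:half}
E\,T_{\mathcal H}(y)\le C_L,\qquad\text{where}\quad
T_{\mathcal H}(y)=\frac1{\sqrt r}\Big|\sum_{j\in\mathcal H}\{\bar S_j(y)-S_j(y)\}\Big|+\frac1r\sum_{j\in\mathcal H}\Delta_j(y).
\end{equation}

We must transfer this bound to the random location $Y_*$. Let $\mathcal L$ be the set of $g\in h\mathbb Z$ with $|g-y_k|\le LK^{-1/2}+2h$. It has at most $C_L(1+\sqrt K/r)$ elements. By Lemma~\ref{lem:osc}, outside an event whose probability is small for large $L$, every $g\in h\mathbb Z$ within $2h$ of $Y_*$ lies in $\mathcal L$ and satisfies $|S(g)-K|\le Lr$.

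Split the machines into two halves, and let $\mathcal H$ be either of them. The contribution of the other half to $S(g)$ is independent of the machines in $\mathcal H$, and has atoms at most $C/\sqrt K$. Therefore
$$
E\sum_{g\in\mathcal L}T_{\mathcal H}(g)\,1\{|S(g)-K|\le Lr\}\le C_L\Big(1+\frac{\sqrt K}r\Big)\min\Big(1,\frac r{\sqrt K}\Big)\le2C_L .
$$
Thus $\bar S(g)-S(g)=O_P(\sqrt r)$ and $\Delta(g)=O_P(r)$ at all $g\in h\mathbb Z$ within $2h$ of $Y_*$. Between consecutive points of $h\mathbb Z$, the function $\bar S$ is linear in $u$ and $\Delta$ is constant. Lemma~\ref{lem:osc} now gives \eqref{eq:key}.

\emph{Step 4: proof of \eqref{eq:key} for $t>1$.} All machines now use the same grid, and its center $c_1$ satisfies $c_1-Y_*=O_P(w)$. Since $B\to\infty$, the grid covers $[Y_*-h,Y_*+h]$ with probability tending to one. At most three cells meet this interval, and by \eqref{eq:grid} their widths are $O_P(h)$. At their endpoints $g$, Lemma~\ref{lem:osc} gives $S(g)=K+u(g)-u_*+O_P(\sqrt r)$. The new variables $\xi_j$ are independent of the data and of the grid, so $\widetilde S(g)-S(g)=O_P(q\sqrt m)=O_P(\sqrt r)$. Linear interpolation in $u$ gives \eqref{eq:key}.

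This completes the induction and proves the bound for $\widehat Y$.

\emph{Step 5: the Hill estimator.} Let $t=R$. Up to a rounding error of at most $m/N$,
$$
K(\widehat\gamma-\widehat\gamma_H^{\Or})=\int_{\widehat Y}^{Y_*}\widehat S\,dy+\sum_j\int_{Y_*}^{c_j}(\widehat S_j-S_j)\,dy .
$$
The first term is $O_P(\sqrt r)$ by \eqref{eq:ind}, \eqref{eq:weights} and \eqref{eq:key}. It remains to bound the second term.

If $R=1$, split each integral at $y_k$. By \eqref{eq:mom} and Lemma~\ref{lem:pilot}, the variables $\int_{y_k}^{c_j}(\bar S_j-S_j)\,dy$ are independent and centered, with variances $O(\eps^2\lambda)$. Their sum is $O_P(\eps\sqrt r)$. Since $Y_*-y_k=O_P(\eps)$, integrating \eqref{eq:half} gives $\int_{Y_*}^{y_k}(\bar S-S)\,dy=O_P(\eps\sqrt r)$. The same moment bounds and \eqref{eq:weights} show that replacing $\bar S_j$ by $\widehat S_j$ costs $O_P(\eps r/\sqrt K)$.

If $R>1$, the common interval of integration and the cells that meet it lie within $O_P(w)$ of $Y_*$. By Lemma~\ref{lem:osc}, they contain $O_P(Kw)$ observations. On that interval, $|\widehat S-S|\le O_P(Kw)+mq$. Since $w\le K^{-1/2}$ and $mq=\sqrt{mr}$, the second term is $O_P(Kw^2+wmq)=O_P(\sqrt r)$.

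In both cases $K(\widehat\gamma-\widehat\gamma_H^{\Or})=O_P(\sqrt{r_R})$, which proves the theorem. \qed

\end{document}
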